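# Pure Differential Privacy for Functional Summaries with Finite-Memory Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian noise used to release a curve under approximate differential privacy (DP) can be generated by a short recursion. The Independent Component Laplace Process (ICLP) achieves pure DP, but it is built from a global eigenfunction expansion. We ask how much memory pure DP requires. Suppose that each of $K$ noise values on a grid may depend, in an arbitrary way, on the $m$ preceding values. We prove that the optimal error for smooth summaries has order exactly $K^{1/3^m}$, and that bounded error needs about $\log_3\log K$ past values. In contrast, the last value and two hidden numbers suffice on every grid. The construction adds a rough Gaussian process to an elliptical Laplace process. Neither summand gives pure DP, but their sum does, exactly when a trace condition holds. For Cameron–Martin sensitivity, such sums attain the optimal leading constant among all mechanisms as the effective dimension grows, which is half the mean squared error of the best ICLP.

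**Keywords:** Differential Privacy, Functional Data Analysis, Markov Property, State-Space Models, Reproducing Kernel Hilbert Space.

## 1 Introduction

Many statistical summaries, such as mean trajectories, regression functions and densities, are curves. A standard way to release a curve under differential privacy (Dwork et al., 2006) is to add a random function to it. Under $(\epsilon,\delta)$-DP this function can be a Gaussian process (Hall et al., 2013; Mirshani et al., 2019). For the exponential and half-integer Matérn kernels, that process solves a small linear stochastic differential equation (Hartikainen and Särkkä, 2010). It can therefore be sampled at $K$ ordered points in linear time and constant memory, and refining the grid costs no accuracy.

Pure DP is harder, since elliptical noise cannot provide it in infinite dimensions (Reimherr and Awan, 2019). Lin and Reimherr (2024) overcame this with the ICLP, which has independent Laplace coefficients in a Karhunen–Loève expansion. Their implementation diagonalizes a $K\times K$ matrix, and they name the removal of the expansion as a direction for future work. This suggests a structural question: *can noise that gives pure DP be generated recursively, and what must the recursion remember?*

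### 1.1 Our Contributions

The answer depends on whether the memory is visible in the noise.

1. We determine the optimal rate for noise that remembers its last $m$ values. Allowing nonlinear, non-Gaussian and time-varying transitions, the error on $K$ grid points lies between $c^mK^{1/3^m}/\epsilon$ and $34K^{1/3^m}/\epsilon$ for $\epsilon\le1$. Bounded error requires order $\log_3\log K+O(\log\log\log K)$.

2. We show that a hidden scale removes this obstruction. The *masked Laplace process* combines two Gaussian processes and one exponential variable, and we give a necessary and sufficient condition for it to provide pure DP. For the Matérn-$3/2$ kernel it is an exact recursion with three state variables. Neither sampling nor calibration then uses eigenfunctions.

3. For summaries with sensitivity $\Delta$ in the Cameron–Martin norm of $C$, a masked Laplace process has root mean squared error $(\operatorname{tr}C^{1/2}+\sqrt{2\operatorname{tr}C})\Delta/\epsilon$. Every mechanism has worst-case error at least $(\operatorname{tr}C^{1/2}-\sqrt{2\epsilon\operatorname{tr}C})\Delta/\epsilon$, and every ICLP loses a factor $\sqrt2$ in the leading term.

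### 1.2 Related Works

The closest works are Lin and Reimherr (2024) and Reimherr and Awan (2019). The latter showed that one path of an infinite-dimensional Gaussian scale mixture reveals its scale, which rules out pure DP. Recent work on functional means cites this as a limitation of pure DP (Chen et al., 2026). Our construction starts from their diagnosis. Our trace condition parallels the one that Lin and Reimherr use for quadratic regularization.

In finite dimensions, Hardt and Talwar (2010) and Bhaskara et al. (2012) approximate the optimal error for general linear queries within factors polylogarithmic in the dimension. Our optimality result concerns only ellipsoids, but it is dimension-free and identifies the constant. Recursive noise has been studied for private filtering (Le Ny and Pappas, 2014) and Gaussian continual counting (Dvijotham et al., 2024). The tight bounds for pure-DP continual counting of Bairaktari et al. (2026) and Harrison and Leeman (2026) do not restrict memory. To our knowledge, the cost of the Markov property has not been studied.

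Several ideas come from outside privacy. Bounding fluctuations through slowly varying shifts goes back to Mermin and Wagner (1966). The exponent $1/3$ at $m=1$ is familiar for random walks in a weak linear potential (Hryniv and Velenik, 2004). Lassas and Siltanen (2004) showed that discrete total variation priors degenerate under grid refinement. Our Lemma 9 is a Gaussian Harnack inequality in the style of Li and Yau (1986), with a trace in place of the dimension.

### 1.3 Notations and Organization

We write $\mathcal L(X)$ for the law of $X$ and $\partial_h$ for the derivative in direction $h$. The symbols $c,c_1,c_2,\Lambda$ denote positive absolute constants.

Section 2 gives preliminaries. Section 3 treats Markov noise, Section 4 the masked Laplace process, and Section 5 its implementation. Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Functional Summaries and Spaces

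A summary $f_D$ of a dataset $D$ is a real function on a set $T$. A noise is a real process on $T$, with its law defined on the cylinder $\sigma$-field. This covers continuous functions on an interval. It also covers a separable Hilbert space $\mathbb H$, by taking $T=\mathbb H$ and identifying $f$ with $\langle f,\cdot\rangle$. In both cases the cylinder sets generate the Borel sets.

For a covariance $C$, let $\mathcal H_C$ be its reproducing kernel Hilbert space (Cameron–Martin space), assumed separable, with norm $\|\cdot\|_C$. If $\mathcal H_C\subseteq\mathcal H_{C_0}$ and $\{e_j\}$ is an orthonormal basis of $\mathcal H_C$, put
$$\kappa=\kappa(C\mid C_0)=\sum_j\|e_j\|_{C_0}^2 .$$
Finiteness of $\kappa$ is called nuclear dominance (Lukić and Beder, 2001).

For functions on $[0,1]$, let $\|h\|_{(m)}=\sum_{k=0}^m\|h^{(k)}\|_\infty$. Let $\mathcal P_m$ denote the polynomials of degree at most $m$.

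### 2.2 Differential Privacy

The *privacy loss* $\varepsilon_Z(h)$ of a noise $Z$ at a shift $h$ is the smallest $a\in[0,\infty]$ such that
$$e^{-a}\mathcal L(Z)\le\mathcal L(Z+h)\le e^{a}\mathcal L(Z).$$
The release $f_D+Z$ is $\epsilon$-DP exactly when $\varepsilon_Z(f_D-f_{D'})\le\epsilon$ for all adjacent datasets $D\sim D'$. We use three standard facts.

- **(P1)** The function $\varepsilon_Z$ is even and subadditive, and adding independent noise does not increase it.
- **(P2)** It is the supremum of the losses of the finite-dimensional marginals, by the monotone class theorem.
- **(P3)** A bound on $\varepsilon_Z(h)$ passes to pointwise limits in $h$ and to limits in distribution in $Z$. To see this, test against nonnegative bounded continuous functions.

The ICLP with eigenpairs $(\gamma_j,\psi_j)$ is $\sum_j\sqrt{\gamma_j}L_j\psi_j$, where the $L_j$ are independent Laplace variables of variance one. Its loss is $\sqrt2\sum_j|\langle h,\psi_j\rangle|/\sqrt{\gamma_j}$.

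## 3 The Price of the Markov Property

Here $T$ is the grid $t_i=i/K$, $1\le i\le K$, and functions on $[0,1]$ act through their restrictions. Throughout this section $m\ge1$ and $K\ge4m$.

A noise $(Z_1,\dots,Z_K)$ is *Markov of order $m$* if the conditional law of each $Z_i$ given its predecessors depends only on the last $m$ of them. We assume no density, stationarity or moment condition.

### 3.1 A Lower Bound

A random element of $\mathcal P_{m-1}$ with Laplace coefficients is Markov of order $m$, and it hides shifts in $\mathcal P_{m-1}$ with error bounded in $K$. One further degree makes this impossible.

**Theorem 1 (Lower Bound for Markov Noise).** *Let $Z$ be Markov of order $m$, and suppose $\varepsilon_Z(g)\le\epsilon$ for all $g\in\mathcal P_m$ with $\|g\|_{(m)}\le1$. Then, for at least $20^{-m}K/2$ indices $i$, the variable $Z_i$ has a density bounded by*
$$\Lambda^m\,\epsilon e^{2\epsilon}\,K^{-1/3^m}.$$

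In particular, no real Markov process on $[0,1]$ with continuous paths has bounded loss on the unit ball of linear functions. Its marginals would be tight, contradicting Theorem 1 as $K\to\infty$.

### 3.2 A Matching Construction

Let $(\nabla z)_i=K(z_{i+1}-z_i)$. For $0\le k\le m$ define
$$A_k=17K^{3^{k-m}},\qquad \chi_k(x)=|x|-A_k\log(1+|x|/A_k),$$
and set
$$\Psi(z)=\frac1K\sum_{k=0}^m\sum_{i=1}^{K-k}\chi_k\big((\nabla^kz)_i\big).$$

**Theorem 2 (Upper Bound for Markov Noise).** *Let $Y$ have density proportional to $e^{-\Psi}$. Then $Z=Y/\epsilon$ is centered and Markov of order $m$, and*
$$\varepsilon_Z(h)\le\epsilon\|h\|_{(m)},\qquad \max_i\,(\mathrm E Z_i^2)^{1/2}\le 34\,K^{1/3^m}/\epsilon .$$

**Remark.** The following heuristic explains the exponent. If $\nabla^{k+1}Y$ resembles white noise of intensity $A_{k+1}$, then $\nabla^kY$ moves by $\sqrt{A_{k+1}\ell}$ in time $\ell$. Pure DP permits only a bounded restoring force, which takes effect when height times duration is of order one. Thus $A_k\approx\sqrt{A_{k+1}\ell}\approx1/\ell$, and each additional remembered value buys one cube root.

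For a set $\mathcal S$ of shifts, let $R_m(\mathcal S)$ be the infimum of $(K^{-1}\sum_i\mathrm EZ_i^2)^{1/2}$ over Markov noises of order $m$ with loss at most $\epsilon$ on $\mathcal S$.

**Corollary 3.** *Let $\epsilon\le1$. Suppose $\mathcal S$ lies in the unit ball of $\|\cdot\|_{(m)}$ and contains the intersection of that ball with $\mathcal P_m$. Then*
$$c^mK^{1/3^m}\le\epsilon R_m(\mathcal S)\le34K^{1/3^m}.$$
*For $\mathcal S=\{h:\sum_{k\ge0}\|h^{(k)}\|_\infty\le1\}$, the least $m$ with $\epsilon R_m(\mathcal S)\le100$ is $\log_3\log K+O(\log\log\log K)$.*

## 4 The Masked Laplace Process Mechanism

### 4.1 Feasibility

Let $G_0$ and $G$ be centered Gaussian processes with covariances $C_0$ and $C$, where $\mathcal H_C\subseteq\mathcal H_{C_0}$. Let $V$ be a standard exponential variable, and take all three independent. For $\sigma_0,\sigma_1>0$, the *masked Laplace process* is
$$Z=\sigma_0G_0+\sigma_1\sqrt V\,G. \tag{1}$$
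We call $G_0$ the mask. When $C$ has infinite rank, neither summand provides pure DP alone.

**Theorem 4 (The Masked Laplace Mechanism).**

1. *If $\kappa<\infty$, then for every $h\in\mathcal H_C$,*
$$\varepsilon_Z(h)\le\sqrt{\kappa/\sigma_0^2+2/\sigma_1^2}\;\|h\|_C .$$
2. *If $\kappa=\infty$, then $\varepsilon_Z(h)=\infty$ for every $h\ne0$. This remains true for any law of $V$ on $[0,\infty)$.*

Let $\Delta=\sup_{D\sim D'}\|f_D-f_{D'}\|_C$. For any $p\in(0,1)$, the release $f_D+Z$ is then $\epsilon$-DP with
$$\sigma_0^2=\frac{\kappa\Delta^2}{p\,\epsilon^2},\qquad\sigma_1^2=\frac{2\Delta^2}{(1-p)\epsilon^2}. \tag{2}$$
This is the sensitivity used by the Gaussian mechanism, so existing bounds for regularized estimators (Hall et al., 2013; Mirshani et al., 2019) apply unchanged.

### 4.2 Stationary Kernels and a Three-Dimensional State

**Theorem 5.** *Let $C(s,t)=k(s-t)$ on $[0,1]$, where $k$ is twice continuously differentiable, $k(0)=1$ and $k''(0)=-\theta^2$ with $\theta>0$. Take $C_0(s,t)=e^{-\theta|s-t|}$. Then $\kappa=1+\theta$. The calibration (2) with $p=\sqrt\kappa/(\sqrt\kappa+\sqrt2)$ gives, at every $t$,*
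$$(\mathrm EZ(t)^2)^{1/2}=(\sqrt{1+\theta}+\sqrt2)\,\Delta/\epsilon .$$
*For the Matérn kernel $k(t)=(1+\theta|t|)e^{-\theta|t|}$, the noise is the first coordinate of the Markov process $(Z,U,V)$ given by*
$$dZ=(U-\theta Z)\,dt+\sigma_0\sqrt{2\theta}\,dW_0,\qquad dU=-\theta U\,dt+2\sigma_1\theta^{3/2}\sqrt V\,dW_1, \tag{3}$$
*where $W_0,W_1$ are independent Brownian motions and $(Z,U)$ is stationary given $V$. With $\theta=1$, this noise has loss at most $\epsilon$ on $\{\|h\|_{(2)}\le1\}$ when its standard deviation is $4/\epsilon$.*

The last ball contains all the shifts in Theorem 1, for every $m$. Two hidden numbers therefore achieve what no fixed number of past values can.

### 4.3 Utility Analysis

**Theorem 6 (Optimality).** *Let $C$ be a nonzero trace-class covariance on $\mathbb H$. Call $f,f'\in\mathcal H_C$ adjacent when $\|f-f'\|_C\le\Delta$.*

1. *If $\operatorname{tr}C^{1/2}<\infty$, the mask $C_0=C^{1/2}$ gives an $\epsilon$-DP noise with*
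$$(\mathrm E\|Z\|^2)^{1/2}=\frac\Delta\epsilon\Big(\operatorname{tr}C^{1/2}+\sqrt{2\operatorname{tr}C}\Big).$$
2. *Every $\epsilon$-DP mechanism $M$ from $\mathcal H_C$ to $\mathbb H$, additive or not, satisfies*
$$\sup_f\mathrm E\|M(f)-f\|\ge\frac\Delta\epsilon\Big(\operatorname{tr}C^{1/2}-\sqrt{2\epsilon\operatorname{tr}C}\Big).$$
3. *Every $\epsilon$-DP ICLP, whatever its eigenvalues and eigenfunctions, satisfies*
$$(\mathrm E\|Z\|^2)^{1/2}\ge\sqrt2\,\frac\Delta\epsilon\operatorname{tr}C^{1/2}.$$

*For the Matérn kernel of Theorem 5 on $L^2[0,1]$, we have $\operatorname{tr}C=1$ and $\operatorname{tr}C^{1/2}\ge\sqrt\theta$.*

For fixed $\epsilon$, the first two bounds agree asymptotically as the effective dimension $(\operatorname{tr}C^{1/2})^2/\operatorname{tr}C$ grows. The recursion (3) is itself asymptotically optimal as the bandwidth $1/\theta$ shrinks, and it beats every ICLP once $\theta\ge15$. For sensitivity measured by the exponential kernel, $\operatorname{tr}C^{1/2}=\infty$ and no mechanism has finite worst-case error.

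### 4.4 Extension to the Real Line

On an unbounded domain we refresh the hidden scale. Take $\theta=1$ in (3) and replace $V$ by $V_{\lfloor t\rfloor}$, with independent standard exponentials $V_j$, $j\in\mathbb Z$. Start the system at $-\infty$. For $h$ in the Sobolev space $H^2(\mathbb R)$, put
$$\|h\|_*=\tfrac12\sum_{j\in\mathbb Z}\|h''+2h'+h\|_{L^2[j,j+1]}.$$

**Theorem 7.** *The refreshed noise satisfies $\varepsilon_Z(h)\le\sqrt{1/\sigma_0^2+2/\sigma_1^2}\,\|h\|_*$. Hence a summary with $\|\cdot\|_*$-sensitivity $\Delta$ has an $\epsilon$-DP release on all of $\mathbb R$ with pointwise noise variance $(1+\sqrt2)^2\Delta^2/\epsilon^2$.*

**Corollary 8 (Kernel Density Estimation).** *Consider the density estimator from $n$ observations with kernel $\frac14(1+|x|)e^{-|x|}$ and bandwidth $b$. It has an $\epsilon$-DP release on all of $\mathbb R$ with noise variance at most $11/(nb\epsilon)^2$ at every point.*

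## 5 Algorithm and Implementation

Given $V$, the system (3) is linear and Gaussian. Its innovation covariance over a step of length $s$ is the elementary integral
$$\Sigma_s=\int_0^se^{-2\theta r}\left[2\theta\sigma_0^2\begin{pmatrix}1&0\\0&0\end{pmatrix}+4\theta^3\sigma_1^2V\begin{pmatrix}r^2&r\\r&1\end{pmatrix}\right]dr .$$

**Algorithm 1** (release at arbitrary points $x_1<\dots<x_K$ of $[0,1]$).

1. Set $\sigma_0,\sigma_1$ as in Theorem 5 and draw $V\sim\mathrm{Exp}(1)$.
2. Draw $(Z,U)\sim N(0,\Sigma_\infty)$ and output $f_D(x_1)+Z$.
3. For $i=2,\dots,K$, put $s=x_i-x_{i-1}$. Replace $(Z,U)$ by $e^{-\theta s}(Z+sU,\,U)$ plus a fresh $N(0,\Sigma_s)$ vector, and output $f_D(x_i)+Z$.

The state is never published. The algorithm uses $O(K)$ operations and constant memory in real arithmetic. Its output is an exact marginal of the private function, so no truncation enters the guarantee.

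## 6 Conclusion

Under pure DP, noise that remembers its last $m$ values has optimal error of order $K^{1/3^m}$. A hidden scale, masked by rough Gaussian noise, removes the dependence on $K$ and attains the optimal leading constant for Cameron–Martin sensitivity.

Some limitations remain. The constants in Corollary 3 differ exponentially in $m$, and the transition kernels in Theorem 2 are not in closed form. Theorem 6 concerns the full sensitivity ball, so a particular estimator may admit less noise. Theorem 4 holds on any domain, but our recursions are one-dimensional, and the analogue of Theorem 1 for Markov random fields is left open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

Write $\|g\|=\|g\|_{(m)}$. A *window* is a set of at most $m+1$ consecutive indices. We smooth the density, split its Fisher information into window terms, and construct shifts of small information one derivative at a time.

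**Step 1: smoothing.** Polynomials in $\mathcal P_m$ take arbitrary values on a window. By (P1), each window marginal of $Z$ is equivalent to all its translates, so it has an almost everywhere positive density. The logarithm of this density changes by at most $\epsilon$ under shifts with $\|g\|\le1$. By Fubini's theorem it is locally essentially bounded.

By the Markov property, $Z$ has a density $e^{-\Phi_0}$, where $\Phi_0$ is a signed sum of these window log-densities. For each $g\in\mathcal P_m$ with $\|g\|\le1$, we have $|\Phi_0(z+g)-\Phi_0(z)|\le\epsilon$ almost everywhere.

Let $\pi_j(t)=t^j/j!$, so that $\|\pi_j\|\le e$. Let $\zeta_0,\dots,\zeta_m$ be independent with a fixed smooth density supported in $[-1,1]$. Put
$$\Gamma=\frac1{3(m+1)}\sum_{j=0}^m\zeta_j\pi_j,\qquad\Phi(z)=\mathrm E\,\Phi_0(z+\Gamma).$$
Since $\|\Gamma\|\le1$, we have $|\Phi-\Phi_0|\le\epsilon$ almost everywhere. On each window, $\Gamma$ has a smooth compactly supported density. Hence $\Phi$ is a sum of smooth window terms whose derivatives of every positive order are bounded.

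Differentiating the density of $\zeta_j$ gives $|\partial_{\pi_j}\Phi|\le c_1m\epsilon$. Any $g\in\mathcal P_m$ equals $\sum_jg^{(j)}(0)\pi_j$ with $\sum_j|g^{(j)}(0)|\le\|g\|$. Therefore $|\partial_g\Phi|\le c_1m\epsilon\|g\|$.

Let $Y$ have density proportional to $e^{-\Phi}$, so that $\mathcal L(Z)\le e^{2\epsilon}\mathcal L(Y)$. For smooth bounded $F$ with bounded gradient, integration by parts gives
$$\mathrm E\,\partial_hF(Y)=\mathrm E\,F(Y)\,\partial_h\Phi(Y). \tag{4}$$
Thus the Fisher information in direction $h\in\mathbb R^K$ is
$$I(h):=\mathrm E(\partial_h\Phi(Y))^2=\mathrm E\,\partial_h^2\Phi(Y).$$

**Step 2: localization.** Let $\operatorname{osc}_iF$ be the supremum of the change in $F$ when only coordinate $i$ is altered. If $F$ is a sum of window terms, then
$$\sum_i\operatorname{osc}_iF\le2(2m+1)\|F\|_\infty .$$
Indeed, an increment in coordinate $i$ depends only on coordinates within distance $m$ of $i$. Within one residue class modulo $2m+1$ these neighborhoods are disjoint. Nearly maximal increments can then be realized simultaneously, and they add.

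Put $w_i=\sum_{j=0}^m\operatorname{osc}_i(\partial_{\pi_j}\Phi)$. Then $\sum_iw_i=O(m^3\epsilon)$, and $\operatorname{osc}_i(\partial_g\Phi)\le w_i\|g\|$ for $g\in\mathcal P_m$.

For $R>0$ and independent standard normal $\xi_l$, define
$$\Phi^{[i]}(z)=\mathrm E\,\Phi\big(z+R(\xi_1,\dots,\xi_i,0,\dots,0)\big),\qquad F_i=\Phi^{[i-1]}-\Phi^{[i]}.$$
Then $\Phi=\sum_{i=1}^KF_i+\Phi^{[K]}$. The function $F_i$ depends only on coordinates within distance $m$ of $i$, and $|\partial_gF_i|\le w_i\|g\|$ for $g\in\mathcal P_m$.

Since $\Phi$ has bounded gradient, Gaussian integration by parts shows that every second derivative of $F_i$ involving a coordinate $l<i$ is $O(1/R)$, uniformly in $z$. The same holds for every second derivative of $\Phi^{[K]}$. Along a suitable sequence $R\to\infty$, the limits
$$B_i(h,h')=\lim\mathrm E\,\partial_h\partial_{h'}F_i(Y)$$
exist. They are symmetric bilinear forms that depend only on coordinates $i,\dots,\min(i+m,K)$. Using (4) and the Cauchy–Schwarz inequality, we get
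$$I(h)=\sum_iB_i(h,h),\qquad |B_i(g,h)|\le w_i\|g\|\sqrt{I(h)}\quad(g\in\mathcal P_m). \tag{5}$$
Let $N=K-m$. Add the forms and weights with $i>N$ to those with $i=N$. Then (5) holds with $1\le i\le N$.

Let $g_{i,k}(t)=\frac1{k!}\prod_{l=0}^{k-1}(t-t_{i+l})$, so that $\|g_{i,k}\|\le e$. Newton's formula gives $h=\sum_{k=0}^m(\nabla^kh)_i\,g_{i,k}$ on $\{i,\dots,i+m\}$. Define
$$a_k(i)=\inf\big\{\sqrt{I(h)}:\ h=g_{i,k}\text{ on }\{i,\dots,i+m\}\big\}\le ec_1m\epsilon .$$
By (5), locality and symmetry,
$$|B_i(g_{i,k},g_{i,l})|\le ew_i\min\{a_k(i),a_l(i)\}\le ew_i\sqrt{a_k(i)a_l(i)} .$$
Consequently $I(h)\le e(m+1)\sum_iw_i\sum_ka_k(i)(\nabla^kh)_i^2$.

Choose $P=c_2m^4\epsilon$ with $c_2$ large. Replace $I$, $a_k$ and $w_i$ by $I/P^2$, $a_k/P$ and $e(m+1)w_i/P$, keeping the same names. Then
$$\sum_iw_i\le1,\qquad\sum_ka_k(i)\le1,\qquad I(h)\le\sum_{i=1}^Nw_i\sum_{k=0}^ma_k(i)(\nabla^kh)_i^2. \tag{6}$$

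**Step 3: a self-bounding inequality.** For finitely supported $u:\mathbb Z\to\mathbb R$, let $|u|_1=K^{-1}\sum_i|u_i|$. Define $Q_{m+1}=0$ and
$$Q_k(u)=\sum_{i=1}^Nw_ia_k(i)u_i^2+Q_{k+1}(\nabla u).$$
If $u_i=1$ and $(\nabla^ju)_i=0$ for $1\le j\le m-k$, then
$$a_k(i)^2\le Q_k(u)+|u|_1^2. \tag{7}$$
To see this, solve $\nabla^kh=u$ with $(\nabla^jh)_i=0$ for $j<k$. This $h$ is admissible in the definition of $a_k(i)$. Repeated summation gives $|\nabla^jh|\le|u|_1$ on the grid for $j<k$. In (6), the terms of order below $k$ therefore total at most $|u|_1^2$, and the others total $Q_k(u)$.

**Step 4: descending through the derivatives.** Set
$$q=51\cdot400^m,\qquad\beta=(40^3q)^{-1/2},\qquad x_k=K^{3^{k-m}},\qquad\phi_k=\tfrac12\,20^{k-m}.$$
We claim that
$$a_0(i)\le7/(\beta x_0)\quad\text{for at least }\phi_0K\text{ indices }i. \tag{8}$$
If $\beta x_0<1$, this follows from (6). Assume now that $\beta x_0\ge1$.

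A *$k$-bump* in an interval $J\subseteq\{1,\dots,N\}$ is a sequence $u\ge0$ with $|u|_1=1$ and $Q_k(u)\le q$, such that $u,\nabla u,\dots,\nabla^{m-k}u$ vanish outside $J$. We prove the following by downward induction on $k$.

> For some $n\ge\beta x_k$, there are $n$ disjoint intervals, each with at least $\phi_kK/n$ points and each carrying a $k$-bump.

*Base case.* At least $K/2$ indices $i\le N$ have $w_i\le4/K$. For these, (7) with $k=m$ and $u=\mathbf 1_{\{i\}}$ gives $a_m(i)^2\le w_ia_m(i)+K^{-2}$, so $a_m(i)\le5/K$. Hence $Q_m(K\mathbf 1_{\{i\}})\le20\le q$, and these singletons suffice.

*Inductive step.* Take $n$ intervals at level $k+1$. Let $r$ be the power of two with $(qn^2)^{1/3}\le r<2(qn^2)^{1/3}$, and let $\delta=r/n$. Since $n\ge\beta x_k^3$,
$$q/r\le\delta^2,\qquad\delta\le1/(20\beta x_k)\le1/20 .$$
Form $\lfloor n/(5r)\rfloor\ge1/(10\delta)$ groups of $5r$ consecutive intervals. Their convex hulls $H$ are disjoint, so the quantities $\sum_{i\in H}w_i+|H|/K$ sum to at most $2$. At least half of the groups therefore satisfy
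$$\sum_{i\in H}w_i+|H|/K\le40\delta .$$

Fix such a group, with intervals $J_1<\dots<J_{5r}$ and bumps $v_1,\dots,v_{5r}$. Let $H_p$ be the hull of $J_{p+1},\dots,J_{5r-p}$, and put $\alpha_p=\max_{i\in H_p}a_k(i)$. For $1\le p\le r$, define the finitely supported sequence $u^p$ by
$$\nabla u^p=\frac1p\sum_{l=p+1}^{2p}(v_l-v_{5r+1-l}).$$
Then $0\le u^p\le1$. Outside $H_p$, the sequence $u^p$ vanishes together with its differences up to order $m-k$. On $H_{2p}$ it equals one, and its differences of orders $1,\dots,m-k$ vanish. Because the bumps lie in disjoint intervals, $Q_{k+1}(\nabla u^p)\le2q/p$. Now (7) gives
$$\alpha_{2p}^2\le40\delta\alpha_p+2q/p+(40\delta)^2,$$
and hence
$$\alpha_{2p}\le\tfrac12\alpha_p+60\delta+\sqrt{2q/p}.$$
We have $\alpha_1\le1$ and $7/2+\sqrt2<7/\sqrt2$. Induction over the powers of two $p\le r$ then gives $\alpha_p\le120\delta+7\sqrt{q/p}$. In particular,
$$\alpha_r\le127\delta. \tag{9}$$

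It follows that $Q_k(u^r)\le(40\cdot127+2)\delta^2=5082\,\delta^2$. The set $H_{2r}$ contains $r$ of the old intervals, so it has at least $\phi_{k+1}\delta K$ points, and $|u^r|_1\ge\phi_{k+1}\delta$. Since $5082/\phi_{k+1}^2\le q$, the sequence $u^r/|u^r|_1$ is a $k$-bump in $H_r$.

We obtain $n'\ge1/(20\delta)\ge\beta x_k$ new intervals. Each has at least $\phi_{k+1}\delta K\ge\phi_kK/n'$ points. This completes the induction, and (9) at $k=0$ proves (8).

**Step 5: conclusion.** Let $h_i=1$, and apply (4) to $F(z)=f(z_i)$, where $f$ is smooth with bounded derivative and $0\le f\le1$. In the normalization of (6), this gives $\mathrm Ef'(Y_i)\le P\sqrt{I(h)}$. As $f'$ can be any smooth compactly supported probability density, the density of $Y_i$ is at most $Pa_0(i)$.

At the indices in (8), the density of $Z_i$ is therefore at most $7e^{2\epsilon}P/(\beta x_0)\le\Lambda^m\epsilon e^{2\epsilon}K^{-1/3^m}$. ∎

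### A.2 Proof of Theorem 2

We have $\chi_k\ge0$, $|\chi_k'|\le1$ and $\chi_k''(x)=A_k/(A_k+|x|)^2$. The terms with $k=0$ make $\operatorname{Hess}\Psi$ positive definite and give $Y$ exponential tails. The density is even and factorizes over windows, so $Y$ is centered and Markov of order $m$. Since $|\nabla^kh|\le\|h^{(k)}\|_\infty$, we have $|\Psi(z+h)-\Psi(z)|\le\|h\|_{(m)}$. This proves the privacy bound.

The inequality of Brascamp and Lieb (1976) states the following. If $Y$ has density proportional to $e^{-\Psi}$, where $\Psi$ has a continuous positive definite Hessian, then
$$\operatorname{Var}\langle v,Y\rangle\le\mathrm E\langle(\operatorname{Hess}\Psi(Y))^{-1}v,v\rangle .$$
Put $s_k=\max_i(\mathrm E(\nabla^kY)_i^2)^{1/2}<\infty$ and $\rho_k=(A_k+s_k)^2/A_k$, so that $\mathrm E[1/\chi_k''((\nabla^kY)_i)]\le\rho_k$. For a positive definite matrix $H$, we have $\langle H^{-1}v,v\rangle=\sup_{z\ne0}\langle v,z\rangle^2/\langle Hz,z\rangle$. The Cauchy–Schwarz inequality then gives
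$$\operatorname{Var}\Big(\sum_{k,i}b_{k,i}(\nabla^kY)_i\Big)\le K\sum_k\rho_k\sum_ib_{k,i}^2. \tag{10}$$

We show that $s_k\le2A_k$ by downward induction. For $k=m$, (10) gives $s_m\le(A_m+s_m)/\sqrt{17}$, which suffices.

For $k<m$, let $L=\lceil4K/A_k\rceil$. Since $K\ge4m$, we have $4K/A_k\ge1/2$ and $L\le8K/A_k\le K-k$. Write $u=\nabla^kY$, and choose an interval $J\ni i$ of $L$ points in $\{1,\dots,K-k\}$. Then
$$u_i=\frac1L\sum_{j\in J}u_j+\frac1K\sum_jb_j(\nabla u)_j,$$
where the second sum has $L-1$ terms and $|b_j|\le1$. By (10), $s_k^2\le\rho_kK/L+\rho_{k+1}L/K$. Using $\rho_{k+1}\le9A_{k+1}$ and $A_k^3=289A_{k+1}$, we get
$$s_k\le\tfrac12(A_k+s_k)+\sqrt{72A_{k+1}/A_k}\le A_k+\tfrac12s_k .$$
Thus $s_0\le2A_0=34K^{1/3^m}$. ∎

### A.3 Proof of Corollary 3

A variable with density at most $B$ has mean absolute value at least $1/(4B)$. Theorems 1 and 2 therefore give the two bounds.

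The set in the second claim meets the hypothesis for every $m$. The order $m=\lceil\log_3\log K\rceil$ suffices, because $34e<100$. Any smaller sufficient order satisfies $3^{-m}\log K=O(m)=O(\log\log K)$, which gives the claim. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

The following lemma trades a shift for extra variance.

**Lemma 9.** *If $\kappa<\infty$, $h\in\mathcal H_C$ and $s>0$, then*
$$\mathcal L(G_0+h)\le\exp\Big(\frac{\|h\|_C^2}{2s}+\frac{s\kappa}2\Big)\,\mathcal L(G_0+\sqrt s\,G).$$

*Proof.* It suffices to consider finitely many points. There $G_0=A\xi_0$, with $A$ injective and $\xi_0$ standard normal. The restriction of $e_j$ equals $Ab_j$ for a vector with $|b_j|\le\|e_j\|_{C_0}$.

Let $B=(\sum_jb_jb_j^\top)^{1/2}$, so that $\operatorname{tr}B^2\le\kappa$. The restriction of $G$ has the law of $AB\xi$, with $\xi$ standard normal. The restriction of $h$ is $ABu$ for some $u$ with $|u|\le\|h\|_C$.

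Let $\varphi$ be the standard normal density. Translating $\xi$ by $u/\sqrt s$ shows that the density of $\xi_0+\sqrt sB\xi$ at $x$ is
$$\mathrm E\Big[\varphi(x-Bu-\sqrt sB\xi)\,e^{-\langle u,\xi\rangle/\sqrt s-|u|^2/(2s)}\Big].$$
By Jensen's inequality, this is at least $\varphi(x-Bu)\exp\{-s\operatorname{tr}B^2/2-|u|^2/(2s)\}$. ∎

**Part 1.** Apply Lemma 9 to the mask $\sigma_0G_0$, for which the trace is $\kappa/\sigma_0^2$. Convolve both sides with $\mathcal L(\sigma_1\sqrt VG)$. This gives
$$\mathcal L(Z+h)\le\exp\Big(\frac{\|h\|_C^2}{2s}+\frac{s\kappa}{2\sigma_0^2}\Big)\,\mathcal L\Big(\sigma_0G_0+\sqrt{\sigma_1^2V+s}\;G\Big).$$
For exponential $V$, we have $\mathcal L(\sigma_1^2V+s)\le e^{s/\sigma_1^2}\mathcal L(\sigma_1^2V)$. Hence $\mathcal L(Z+h)\le e^a\mathcal L(Z)$ with
$$a=\frac{\|h\|_C^2}{2s}+\frac s2\Big(\frac\kappa{\sigma_0^2}+\frac2{\sigma_1^2}\Big).$$
Minimize over $s$. The same bound for $-h$ gives the reverse inequality.

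**Part 2.** Absorb $\sigma_0,\sigma_1$ into the covariances. Suppose $h(t_0)\ne0$ and $\varepsilon_Z(h)=a<\infty$. We consider finite linear combinations $\ell$ of point evaluations.

The inclusion $\mathcal H_C\subseteq\mathcal H_{C_0}$ is bounded by the closed graph theorem, so $\operatorname{Var}\ell(G)\le M\operatorname{Var}\ell(G_0)$ for some $M$. The kernel sections span a dense subspace of $\mathcal H_{C_0}$, and $\kappa=\infty$. Hence there are finite-dimensional spaces of functionals on which $\operatorname{Var}\ell(G_0)$ is positive definite and $\operatorname{Var}\ell(G)$ has arbitrarily large trace relative to it.

Impose the three linear constraints
$$\ell(h)=0,\qquad\operatorname{Cov}(\ell(G_0),G_0(t_0))=0,\qquad\operatorname{Cov}(\ell(G),G(t_0))=0 .$$
They reduce the trace by at most $3M$. Diagonalizing gives $\ell_1,\dots,\ell_d$ such that, given $V=v$, the variables $Z(t_0),\ell_1(Z),\dots,\ell_d(Z)$ are independent and normal, with $\operatorname{Var}\ell_j(Z)=1+v\mu_j$. Here $0\le\mu_j\le M$, and $\sum_j\mu_j$ is as large as we wish.

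The event $\{\max_j|\ell_j(Z)|\le r\}$ is invariant under the shift $h$. Condition on it and let $r\to0$. By (P3), the loss of $Z(t_0)$ at $h(t_0)$ is still at most $a$ when the law of $V$ is reweighted by $\prod_j(1+v\mu_j)^{-1/2}$.

Let $v_0$ be the minimum of the support of $V$, and let $\eta>0$. For $v'\le v_0+\eta$ and $v\ge v_0+2\eta$,
$$\sum_j\log\frac{1+v\mu_j}{1+v'\mu_j}\ge\frac{\eta\sum_j\mu_j}{1+(v_0+2\eta)M}.$$
So the reweighted laws converge to the point mass at $v_0$ as $\sum_j\mu_j\to\infty$. By (P3), a possibly degenerate normal law has finite loss at a nonzero shift, which is false. ∎

### B.2 Proof of Theorem 5

The Ornstein–Uhlenbeck process has Cameron–Martin norm
$$\|f\|_{C_0}^2=f(0)^2+\frac1{2\theta}\int_0^1(f'+\theta f)^2 .$$
Elements of $\mathcal H_C$ are continuously differentiable, and evaluation of the derivative is a bounded functional. Parseval's identity gives $\sum_je_j^2=1$, $\sum_je_je_j'=0$ and $\sum_j(e_j')^2=\theta^2$. Hence $\kappa=1+\theta$. The variance of $Z(t)$ is $\sigma_0^2+\sigma_1^2$, which (2) evaluates as claimed.

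In the Matérn case, use the representations
$$G_0(t)=\sqrt{2\theta}\int_{-\infty}^te^{-\theta(t-r)}dW_0(r),\qquad G(t)=2\theta^{3/2}\int_{-\infty}^t(t-r)e^{-\theta(t-r)}dW_1(r).$$
Then $U=\sigma_1\sqrt V(G'+\theta G)$ gives (3). For $\theta=1$, the variables $G(0)$ and $G'(0)$ are independent and standard normal, so
$$\|h\|_C^2=h(0)^2+h'(0)^2+\frac14\int_0^1(h''+2h'+h)^2\le2\|h\|_{(2)}^2 .$$
Taking $\Delta=\sqrt2$ gives standard deviation $4/\epsilon$. ∎

### B.3 Proof of Theorem 6

By scaling, assume $\Delta=1$. Let $\lambda_j$ be the positive eigenvalues of $C$.

**Part 1.** Here $\kappa=\operatorname{tr}C_0=\operatorname{tr}C^{1/2}$. By (2),
$$\epsilon^2\,\mathrm E\|Z\|^2=\frac{(\operatorname{tr}C^{1/2})^2}p+\frac{2\operatorname{tr}C}{1-p}.$$
Minimize over $p$.

**Part 2.** We first reduce to additive noise by a standard averaging argument (compare Bhaskara et al., 2012). Let $\Pi$ project onto the span of the first $d$ eigenvectors. On this span, let $F$ have density proportional to $e^{-\eta\|f\|_C}$, and let $\xi$ be an independent standard normal vector. Put $Y=\Pi M(F)-F+\eta\xi$.

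The substitution $f\mapsto f+h$ shows that $\varepsilon_Y(h)\le\epsilon':=\epsilon+\eta$ when $\|h\|_C\le1$. By (P1), the continuous density $\rho$ of $Y$ satisfies $\rho(y+h)\ge e^{-\epsilon'(\|h\|_C+1)}\rho(y)$ for all $y$ and $h$.

Take $h=sC^{1/2}y$ with $s>0$, so that $\|h\|_C=s\|y\|$. Integration and Jensen's inequality give
$$\prod_{j\le d}(1+s\sqrt{\lambda_j})^{-1}=\int\rho(y+sC^{1/2}y)\,dy\ge e^{-\epsilon'(s\mathrm E\|Y\|+1)}.$$
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\epsilon'\,\mathrm E\|Y\|\ge\sum_{j\le d}\sqrt{\lambda_j}-\frac s2\operatorname{tr}C-\frac{\epsilon'}s .$$
Also $\mathrm E\|Y\|\le\sup_f\mathrm E\|M(f)-f\|+\eta\sqrt d$. Choose $s=\sqrt{2\epsilon'/\operatorname{tr}C}$, let $\eta\to0$, and let $d$ increase to the rank of $C$.

**Part 3.** Complete $\{\psi_j\}$ to an orthonormal basis. If $\gamma_j=0$, privacy forces $C^{1/2}\psi_j=0$, and we omit that index. Over any finite set of the remaining indices,
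$$\frac\epsilon{\sqrt2}\ge\max_\pm\Big\|\sum_j\pm\frac{C^{1/2}\psi_j}{\sqrt{\gamma_j}}\Big\|\ge\Big(\sum_j\frac{\|C^{1/2}\psi_j\|^2}{\gamma_j}\Big)^{1/2}\ge\frac{\sum_j\langle C^{1/2}\psi_j,\psi_j\rangle}{(\mathrm E\|Z\|^2)^{1/2}} .$$
The second step averages over the signs, and the third is the Cauchy–Schwarz inequality. Letting the finite set exhaust the indices proves Part 3.

**The Matérn kernel.** Let $S$ be convolution with $\sqrt\theta e^{-\theta|t|}$ on $L^2(\mathbb R)$, and let $\Pi$ project onto $L^2[0,1]$. Then $S\succeq0$ and $C=\Pi S^2\Pi\succeq(\Pi S\Pi)^2$. Hence $\operatorname{tr}C^{1/2}\ge\operatorname{tr}(\Pi S\Pi)=\sqrt\theta$. Finally, $\operatorname{tr}C=k(0)=1$. ∎

### B.4 Proofs of Theorem 7 and Corollary 8

The refreshed noise is $\sigma_0G_0+\sigma_1\sum_j\sqrt{V_j}G_j$, where the processes
$$G_j(t)=2\int_j^{j+1}(t-r)_+e^{-(t-r)}dW_1(r)$$
are independent. Its variance at each point is $\sigma_0^2+\sigma_1^2$. The Cameron–Martin space of $G_j$ consists of the functions
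$$h_j(t)=2\int_j^{j+1}(t-r)_+e^{-(t-r)}u(r)\,dr,$$
with norm $\|u\|_{L^2[j,j+1]}$.

On the line, $\|f\|_{C_0}^2=\frac12\|f'+f\|_{L^2}^2$. The map $u\mapsto(h_j'+h_j)/\sqrt2$ has kernel $\sqrt2e^{-(t-r)}\mathbf 1_{t>r}$ on $\mathbb R\times[j,j+1]$. Its squared Hilbert–Schmidt norm is one, so $\kappa=1$ for every block.

For $h\in H^2(\mathbb R)$, the choice $u=(h''+2h'+h)/2$ gives $h=\sum_jh_j$ pointwise. Apply Theorem 4 to each block and combine the bounds by (P1) and (P3). The calibration (2) with $\kappa=1$ and $p=1/(1+\sqrt2)$ completes the proof of Theorem 7.

For $h(t)=(1+|t-x|)e^{-|t-x|}$, we have $u(t)=2(x-t)_+e^{-(x-t)}$. This function has integral $2$ and total variation $4/e$. On a unit interval, the $L^2$ norm is at most the $L^1$ norm plus half the oscillation. Hence $\|h\|_*\le2+2/e$.

After rescaling the argument by $b$, replacing one observation changes the estimator by at most $\Delta=(1+1/e)/(nb)$ in $\|\cdot\|_*$. Corollary 8 follows from $(1+\sqrt2)^2(1+1/e)^2<11$. ∎
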